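\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}[1]{\mathbf{1}\left[#1\right]}

\begin{document}
\title{Balls and Bins: The $k$-Norm Bound for Arbitrary Collision Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balls fall independently into bins with distribution $p$, and a $k$-uniform hypergraph $H$ lists the $k$-sets of balls that count as a collision when they share a bin.
If $k=2$ or $\|p\|_k\le 1/20$, we prove that a collision is at least as likely as an edge of $H$ landing in one fixed bin of probability $\|p\|_k$.
Nothing is assumed about $H$, and disjoint edges give equality.
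For arbitrary $p$ we obtain the comparison with $\frac{2k}{2k+1}\|p\|_k$ in place of $\|p\|_k$.
The case of complete $H$, for all $p$, is a theorem of Schulte-Geers and Waggoner.
\end{abstract}

\section{Introduction}
Throw $m$ balls independently into $n$ bins, each ball choosing bin $i$ with probability $p_i$.
Schulte-Geers and Waggoner \cite{SW} proved that
\begin{equation}\label{eq:SW}
\Pr[\text{some bin receives at least $k$ balls}]\ \ge\ \Pr[\operatorname{Binom}(m,\|p\|_k)\ge k].
\end{equation}
So the $n$ bins together are at least as likely to produce a $k$-fold collision as one bin of probability $\|p\|_k$.

Often only some collisions matter: birthdays shared by friends, hash values repeated within a time window, or equal colors along an arithmetic progression.
We ask whether one bin of probability $\|p\|_k$ is still the extreme case.
Let $V$ be the set of balls and let $H$ be any family of $k$-subsets of $V$, called edges.
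A set of balls is \emph{independent} if it contains no edge.
We compare two quantities:
\begin{itemize}
\item $P_H(p)$, the probability of no collision, meaning that every bin holds an independent set; and
\item $Z_H(t)$, the probability that $V_t$ is independent, where $V_t$ includes each ball independently with probability $t$.
\end{itemize}
When $H$ consists of all $k$-sets, \eqref{eq:SW} says that $P_H(p)\le Z_H(\|p\|_k)$.

\subsection{Results}
\begin{thm}\label{thm:main}
Let $k\ge2$, let $H$ be a $k$-uniform hypergraph, and let $p$ be a distribution on the bins.
If $k=2$ or $\|p\|_k\le1/20$, then
\[ P_H(p)\ \le\ Z_H(\|p\|_k). \]
Unless $p$ is a point mass, equality holds exactly when the edges of $H$ are pairwise disjoint.
\end{thm}
Section \ref{sec:graphs} treats $k=2$, and Sections \ref{sec:hyper} and \ref{sec:one} treat $k\ge3$.
For the remaining distributions, Section \ref{sec:all} gives a much easier bound with a small loss.
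\begin{thm}\label{thm:all}
For every $k\ge2$, every $k$-uniform $H$ and every distribution $p$,
\[ P_H(p)\ \le\ Z_H\left(\tfrac{2k}{2k+1}\|p\|_k\right). \]
\end{thm}

The next two consequences of Theorem \ref{thm:main} are proved in Section \ref{sec:cors}.
\begin{cor}\label{cor:wait}
Suppose $k=2$ or $\|p\|_k\le1/20$, and let $H$ be a family of $k$-subsets of $\{1,2,\dots\}$.
Let $T$ be the number of throws until the first collision.
Let $T'$ be the number of flips of a coin of bias $\|p\|_k$ until the times of the heads contain an edge.
Then $\Pr[T>m]\le\Pr[T'>m]$ for all $m$.
\end{cor}
\begin{cor}\label{cor:cover}
Suppose $k=2$ or $\|p\|_k\le1/20$.
If $\tau$ is the least number of balls that meet all edges of $H$, then $P_H(p)\le(1-\|p\|_k^k)^{\tau}$.
\end{cor}

\paragraph{Remarks.}
Both experiments in Theorem \ref{thm:main} have the same expected number of collisions, $|H|\,\|p\|_k^k$.
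A single edge shows that the density $\|p\|_k$ cannot be raised for any $p$.
The threshold $1/20$ does not depend on $k$, $m$ or the degrees of $H$, so the theorem covers dense patterns and exponentially small probabilities.
We conjecture that the threshold can be removed, but we have not proved the exact inequality when $k\ge3$ and $\|p\|_k>1/20$.

The obvious first step is to treat the bins as independent.
This already loses too much for one edge, since $\prod_i(1-p_i^k)>1-\sum_ip_i^k$.
Our proof avoids this loss on a maximum family of disjoint edges.
It then shows that the overlaps forced on the other edges make up the rest.

\paragraph{Applications with the uniform distribution.}
Here $\|p\|_k=n^{1/k-1}$, so Theorem \ref{thm:main} holds for every $k$ once $n\ge90$.
\begin{itemize}
\item The number of proper $n$-colorings of $H$ is at most $n^mZ_H(n^{1/k-1})$ for $n\ge90$, and for all $n$ if $H$ is a graph. This bounds the chromatic polynomial by the independence polynomial.
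\item For $n\ge90$, a random $n$-coloring of $\{1,\dots,m\}$ contains a monochromatic $k$-term progression at least as often as a random subset of density $n^{1/k-1}$ contains a $k$-term progression.
\item For $n\ge90$ and all $N$, a random $n$-coloring of the edges of $K_N$ contains a monochromatic triangle at least as often as $G(N,n^{-2/3})$ contains a triangle.
\end{itemize}

\subsection{Related work}
The case $k=2$ of \eqref{eq:SW} is due to Wiener \cite{Wiener}.
The proof in \cite{SW} merges bins two at a time and settles two bins by a binomial identity.
We borrow the merging step for graphs.
The identity is specific to the complete hypergraph.

Fadnavis \cite{Fadnavis} studied $P_H(p)$ for graphs.
She showed that uniform $p$ maximizes it when $n$ is large in terms of the maximum degree, and recorded Helleloid's example of a star for which this fails.
So the Schur-convexity known for complete $H$ \cite{Holst} is not available.
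Limit laws for monochromatic edges appear in \cite{BDM}, and sharp bounds on the number of graph colorings in terms of degrees appear in \cite{SSSZ}.
We know of no earlier comparison of $P_H(p)$ with $Z_H(\|p\|_k)$ for general $H$.

We use negative association of the bins \cite{DR}, the entropy chain rule in a random order \cite{Rad}, and the main observation of the coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ}.
Theorem \ref{thm:all} is little more than a combination of these.
The coding lemma also underlies the bounds of Amano \cite{Amano} and of Scheder and Tan \cite{ST} on the average sensitivity of $k$-CNFs, which in our notation bound $|Z_H'(1/2)|$.
Section \ref{sec:one} refines this method for small $t$.
We need a bound on $|Z_H'(t)|$ that is exact for disjoint edges and improves when edges overlap.

\section{Lower bound for graphs}\label{sec:graphs}
This section proves Theorem \ref{thm:main} for $k=2$.
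For every $k$, disjoint edges give $(1-\|p\|_k^k)^{|H|}$ on both sides, and a point mass $p$ makes both theorems trivial.
From now on we assume $0<p_i<1$ for all $i$.

\begin{lemma}\label{lem:two}
Let $H$ be a graph, and let $a,b>0$ with $a+b=1$.
Then $P_H(a,b)\le Z_H(\sqrt{a^2+b^2})$, strictly if two edges of $H$ meet.
\end{lemma}
\begin{proof}
Both sides factor over components, and the right side is positive.
So we may assume that $H$ is connected and bipartite, with sides of sizes $1\le x\le y$.
It has exactly two proper $2$-colorings, so $P_H(a,b)=(ab)^x(a^{y-x}+b^{y-x})$.

Put $d=1-\sqrt{a^2+b^2}$.
Then $2ab=d(2-d)$, and in particular $ab\le d$.
A set that misses one side is independent, so the right side of the lemma is at least $d^x+d^y-d^{x+y}$.
If $y>x$, then $P_H(a,b)\le d^x$, which is smaller.
If $y=x$, then
\[ P_H(a,b)=2(ab)^x\le d^x(2-d)\le d^x(2-d^x), \]
and the last step is strict for $x\ge2$.
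\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} for $k=2$]
Allow vectors $p$ with sum less than $1$, a ball being discarded with the remaining probability.
Condition on the set $S$ of balls in bins $1$ and $2$, and on the positions of all other balls.
Apply Lemma \ref{lem:two} to the graph induced on $S$, with $(a,b)=(p_1,p_2)/(p_1+p_2)$.
Averaging gives
\[ P_H(p_1,p_2,p_3,\dots,p_n)\le P_H\Big(\sqrt{p_1^2+p_2^2},\,p_3,\dots,p_n\Big). \]
This is strict if two edges meet, because $S=V$ has positive probability.
After $n-1$ such steps, one bin of probability $\|p\|_2$ remains.
\end{proof}

\section{Lower bound for every distribution}\label{sec:all}
Let $C_i$ be the set of balls in bin $i$, and note that $C_i$ has the law of $V_{p_i}$.
\begin{fact}[Negative association \cite{DR}]\label{fact:NA}
If $f_1,\dots,f_n$ are nonnegative decreasing set functions, then $\E\prod_if_i(C_i)\le\prod_i\E f_i(C_i)$.
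\end{fact}

Write $F(t)=-\log Z_H(t)$.
For $0<t<1$, let $I$ be $V_t$ conditioned on being independent.
Call a ball $x$ \emph{blocked} if $I+x:=I\cup\{x\}$ contains an edge, and let $B$ be the number of blocked balls.
Differentiating $Z_H$ one coordinate at a time gives
\begin{equation}\label{eq:russo}
F'(t)=\frac{\E B}{1-t}.
\end{equation}

Order the balls by i.i.d.\ uniform labels in $[0,1]$, independent of $I$.
Let $A_x$ be the set of balls before $x$, and put
\[ \beta_x=\Pr[x\text{ is blocked}\mid A_x,\ I\cap A_x]. \]
Under the same conditioning, $x\in I$ with probability $t(1-\beta_x)$.
The relative entropy of $I$ with respect to $V_t$ is $F(t)$.
With $D$ the relative entropy of two coins, the chain rule therefore gives
\begin{equation}\label{eq:chain}
F(t)=\E\sum_x D\big(t(1-\beta_x)\,\|\,t\big).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $L(t)=-\log(1-t)=D(0\,\|\,t)$.
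A blocked ball $x$ is the last ball of a given edge of $I+x$ with probability $1/k$, and then $\beta_x=1$.
(This is the observation of \cite{PPZ}.)
So $F\ge L\,\E B/k$, and by \eqref{eq:russo} the ratio $F/L^k$ is nonincreasing.
Define $q$ by $L(q)^k=\sum_iL(p_i)^k$.
By Fact \ref{fact:NA},
\[ -\log P_H(p)\ge\sum_iF(p_i)\ge F(q). \]

It remains to bound $q$.
Put $a=\|p\|_k$ and $y=a^{k/(k-1)}\le a$.
Jensen's inequality with weights $p_i$ gives $\sum_ip_i^{k+1}\ge a^ky$.
The function $(L(t)/t)^k$ is convex and increasing, so Jensen's inequality with weights $p_i^k/a^k$ gives $L(q)\ge(a/y)L(y)$.
Hence
\[ \frac1{1-q}\ge\Big(1+\frac y{1-y}\Big)^{a/y}\ge1+\frac a{1-y}, \]
that is, $q\ge a/(1+a-y)$.
Finally, maximizing over $a$ gives $a-y\le\frac1k(1-\frac1k)^{k-1}\le\frac1{2k}$.
\end{proof}

\section{Lower bound for hypergraphs}\label{sec:hyper}
Let $k\ge3$.
Fix a largest family $\mathcal M$ of pairwise disjoint edges, and let $\nu=|\mathcal M|$.
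Define
\[ \tilde F(t)=F(t)+\nu\log(1-t^k)=-\log\Pr[V_t\text{ is independent}\mid V_t\text{ contains no edge of }\mathcal M]. \]
Then $\tilde F(t)\ge0$, strictly unless $H=\mathcal M$.
Write $u_i=p_i^k$ and $u=\sum_iu_i$.
Theorem \ref{thm:main} follows from two propositions.
The first separates the bins, and the second concerns a single bin.

\begin{prop}\label{prop:sep}
If $\|p\|_k\le1/20$ and $\eta_i=(u-u_i)/10$, then
\[ -\log P_H(p)\ge-\nu\log(1-u)+\sum_i(1-\eta_i)\tilde F(p_i). \]
\end{prop}
\begin{prop}\label{prop:one}
The function $\tilde F(t)\,t^{-k}\exp(t^k/7)$ is nonincreasing on $(0,1/20]$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main} for $k\ge3$]
Let $q=\|p\|_k$.
Proposition \ref{prop:one} gives
\[ \tilde F(p_i)\ge\frac{u_i}u\exp\Big(\frac{u-u_i}7\Big)\tilde F(q). \]
Also $(1-\delta/10)\exp(\delta/7)>1$ for $0<\delta\le1$.
So Proposition \ref{prop:sep} gives
\[ -\log P_H(p)\ge-\nu\log(1-u)+\tilde F(q)=F(q), \]
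with strict inequality if $\tilde F(q)>0$.
\end{proof}

Proposition \ref{prop:one} is proved in Section \ref{sec:one}.
For Proposition \ref{prop:sep} we start with one edge.

\begin{lemma}\label{lem:block}
Let $\|p\|_k\le1/20$, and throw only the balls of one edge $e$.
Let $\tilde\E$ denote expectation given that they do not all share a bin, and $\tilde\E_i$ expectation given $C_i\ne e$.
For nonnegative decreasing functions $f_i$ on the proper subsets of $e$,
\[ \tilde\E\prod_if_i(C_i)\le\prod_i\Big(\tilde\E_i\,f_i(C_i)^{1/(1-\eta_i)}\Big)^{1-\eta_i}. \]
\end{lemma}
\begin{proof}
We may normalize so that $\tilde\E_if_i=1$.
Then $f_i(\emptyset)\ge1$, and $\min f_i=1-z_i$ for some $z_i\in[0,1]$.
Set $f_i(e)=1-z_i$.
The extended function is decreasing and has unconditioned mean $1-u_iz_i$.
The outcome $C_i=e$ contributes at least $u_i(1-z_i)$ to $\E\prod_jf_j(C_j)$.
By Fact \ref{fact:NA},
\[ (1-u)\,\tilde\E\prod_if_i\le\prod_i(1-u_iz_i)-\sum_iu_i(1-z_i)\le1-u+\sum_{i<j}u_iu_jz_iz_j. \]
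Since $z_iz_j\le(z_i^2+z_j^2)/2$, we get
\begin{equation}\label{eq:loss}
\log\tilde\E\prod_if_i\le\sum_i\frac{u_i(u-u_i)}{1-u}\cdot\frac{z_i^2}2 .
\end{equation}

For the right side of the lemma, apply Jensen's inequality under the measure with density $f_i$:
\[ (1-\eta_i)\log\tilde\E_if_i^{1/(1-\eta_i)}\ge\eta_i\,\tilde\E_i[f_i\log f_i]=\eta_i\,\tilde\E_i[f_i\log f_i-f_i+1]. \]
The last integrand is nonnegative, and it is at least $z_i^2/2$ where $f_i$ is smallest.
The minimum is attained on some set of size $k-1$.
So the display is at least $\eta_ip_i^{k-1}(1-p_i)z_i^2/2$.
This dominates the $i$th term of \eqref{eq:loss}, because $p_i\le(1-p_i)(1-u)/10$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sep}]
Partition $V$ into blocks: the edges of $\mathcal M$, and the set of remaining balls.
Condition the throws on having no collision in $\mathcal M$, an event of probability $(1-u)^\nu$.
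Condition each $V_{p_i}$ on containing no edge of $\mathcal M$.
All these laws are products over the blocks.

The inequality of Lemma \ref{lem:block} holds on each edge of $\mathcal M$.
It holds on the last block by Fact \ref{fact:NA} and Jensen's inequality.
Taking a norm over one block leaves a nonnegative decreasing function of the other blocks.
So we can apply the inequality one block at a time, and it holds on the product.
Now let every $f_i$ be the indicator of independence.
This gives $P_H(p)(1-u)^{-\nu}\le\prod_i\exp(-(1-\eta_i)\tilde F(p_i))$.
\end{proof}

\section{A single bin}\label{sec:one}
Recall $I$, $A_x$ and $\beta_x$ from Section \ref{sec:all}.
In this section $k\ge3$ and $0<t\le1/20$, and we write
\[ \pi=t^k,\qquad s=-\log(1-\pi),\qquad\lambda=\frac t{1-t},\qquad b_j=\frac{t^{j-1}(1-t)}{1-t^j}. \]
Thus $b_j$ is the probability that a given ball is blocked when its only constraint is an isolated edge of size $j$.
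Note that $b_1=1$ and $b_{j+1}\le tb_j$.

\begin{definition}
An edge $e$ is \emph{free} if it is the only edge contained in $I\cup e$.
A blocked ball $x$ is \emph{simple} if $I+x$ contains exactly one edge, and \emph{multiple} otherwise.
\end{definition}

Let $M_1$ be the expected number of free edges.
Whether $e$ is free depends only on $I\setminus e$, and a free edge behaves as an isolated one.
So the expected number of simple balls is $kb_kM_1$.
Write the expected number of multiple balls as $kb_kM_2$.
Then \eqref{eq:russo} becomes
\begin{equation}\label{eq:deriv}
\frac{t\tilde F'(t)}k=\frac\pi{1-\pi}\,(M_1+M_2-\nu).
\end{equation}
Our goal is the entropy bound
\begin{equation}\label{eq:goal}
F(t)\ge sM_1+(s+\pi^2)M_2+\tfrac23\pi^2\max\{M_1-\nu,0\}.
\end{equation}

\subsection{Splitting the entropy}
Define $h$ on $[0,1]$ by $D(t(1-\beta)\,\|\,t)=\beta h(\beta)$ and $h(0)=0$.
By Taylor's formula,
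\[ h(\beta)=\beta\int_0^1(1-v)\,\kappa(v\beta)\,dv,\qquad\kappa(\beta)=\frac t{1-\beta}+\frac{t^2}{1-t+t\beta}. \]
Here $\kappa$ is convex and increasing, with $\kappa(0)=\lambda$.
Therefore
\begin{equation}\label{eq:h}
h\text{ is convex},\qquad h'\ge t/2,\qquad t\le h(1)\le\lambda,\qquad t\beta/2\le h(\beta)\le\lambda\beta .
\end{equation}

\begin{lemma}\label{lem:edge}
Condition on $I\setminus S$ for a set $S$ of size $j$.
If $I\cup S$ contains an edge, then the expected number of blocked balls in $S$ is at least $jb_j$.
\end{lemma}
\begin{proof}
The expected number in question is $j-\E|I\cap S|/t$.
The possible values of $I\cap S$ form a family that is closed under subsets and omits $S$.
The fraction of $i$-sets that belong to such a family is nonincreasing in $i$.
So $\E|I\cap S|$ is largest when all proper subsets are possible, and that case gives $jb_j$.
\end{proof}

Given a set $A$ and the value of $I\cap A$, the \emph{residual edges} are the inclusion-minimal members of $\{e\setminus A: e\in H,\ e\cap A\subseteq I\}$.
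They are the constraints that remain on $I\setminus A$.

Give each blocked ball $x$ a \emph{credit} $c(x)\ge0$, computed with $A=A_x$.
If $I+x$ contains more than one residual edge, the credit is $0$.
If it contains exactly one, say $U$, the credit is $h(b_{|U|})$.
In that case we deduct $tb_{|U|}/4$ if $x$ is multiple and only one edge $e\subseteq I+x$ has $e\setminus A=U$.

Finally, for $x\in e$ let $\alpha_{e,x}=\Pr[x\text{ is blocked and }e\text{ is free}\mid A_x,\ I\cap A_x]$, and put
\[ T_e=\E\sum_{x\in e}\Ind{e\cap A_x\subseteq I}\;b_{|e\setminus A_x|}\,\min\{\alpha_{e,x},\ \beta_x-\alpha_{e,x}\}. \]
This term vanishes for an isolated edge and will measure the gain from overlaps.

\begin{lemma}\label{lem:split}
$\displaystyle F(t)\ge\E\sum_{x\text{ blocked}}c(x)+\frac t4\sum_{e\in H}T_e$.
\end{lemma}
\begin{proof}
Fix a set $A$ and condition on $I\cap A$, computing $\beta_x$ and $\alpha_{e,x}$ with this $A$ for all $x\notin A$.
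Call a residual edge $U$ free if it is the only residual edge in $I\cup U$.
Let $\xi_U$ be the probability of this, and write $b_U=b_{|U|}$.

For $x\in U$, the probability that $x$ is blocked and $U$ is free equals $\xi_Ub_U$.
This is the event that $U$ is the only residual edge in $I+x$.
These events are disjoint for different $U$, so
\begin{equation}\label{eq:regroup}
\sum_{x\notin A}\beta_xh(\beta_x)\ge\sum_U\xi_Ub_U\sum_{x\in U}h(\beta_x).
\end{equation}

Fix $U$, and let $\gamma_x=\beta_x-\xi_Ub_U$ be the probability that $x\in U$ is blocked and $U$ is not free.
If $U$ is not free, some other residual edge $U'$ lies in $I\cup U$.
Then $S=U\cap U'$ is nonempty because $I$ is independent, and $S\ne U$ by minimality.
By Lemma \ref{lem:edge}, given $I\setminus U$, the expected number of blocked balls in $U$ is at least $|S|b_{|S|}\ge|U|b_U/(2t)$.
In particular $\sum_{x\in U}\gamma_x\ge3(1-\xi_U)|U|b_U$, and so
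\[ \sum_{x\in U}(\beta_x-b_U)=\sum_{x\in U}\big(\gamma_x-(1-\xi_U)b_U\big)\ge\frac12\sum_{x\in U}\big(\gamma_x+(1-\xi_U)b_U\big)\ge0 . \]
Also $\xi_U\gamma_x+(1-\xi_U)\xi_Ub_U\ge\min\{\gamma_x,\xi_Ub_U\}$.
By Jensen's inequality and \eqref{eq:h}, the right side of \eqref{eq:regroup} is thus at least
\begin{equation}\label{eq:local}
\sum_U\sum_{x\in U}\Big(\xi_Ub_Uh(b_U)+\frac t4\,b_U\min\{\xi_Ub_U,\ \beta_x-\xi_Ub_U\}\Big).
\end{equation}

Now let $e\in H$ satisfy $e\cap A\subseteq I$ and be free with positive probability.
No other edge $f$ can have both $f\cap A\subseteq I$ and $f\setminus A\subseteq e$.
So $U=e\setminus A$ is a residual edge, and it arises only from $e$.
If $e$ is free then so is $U$.
Hence for $x\in U$ we have $\alpha_{e,x}\le\xi_Ub_U$ and
\[ \min\{\xi_Ub_U,\ \beta_x-\xi_Ub_U\}\ge\min\{\alpha_{e,x},\ \beta_x-\alpha_{e,x}\}-(\xi_Ub_U-\alpha_{e,x}). \]
The last difference is the probability that $x$ is blocked, $U$ is free and $e$ is not.
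On that event $x$ is multiple and the deduction in $c(x)$ applies.
For all other $U$ we drop the minimum in \eqref{eq:local}.

When $A$ is an initial segment of the random order, the next ball is uniform on $V\setminus A$.
So we divide by $|V\setminus A|$, take expectations and sum over the initial segments.
By \eqref{eq:chain}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:credit}
$\displaystyle\E\sum_{x\text{ blocked}}c(x)\ge sM_1+(s+\pi^2)M_2$.
\end{lemma}
\begin{proof}
Fix $I$ and a blocked ball $x$, and average over the order.
If $x$ is simple, then $|U|$ is uniform on $\{1,\dots,k\}$, so the mean credit is $C=\frac1k\sum_{j=0}^{k-1}h(b_{j+1})$.
For a hypergraph with one edge, \eqref{eq:chain} reads $s=kb_kC$.
So the simple balls contribute $sM_1$.

Suppose $x$ is multiple.
Let $K\ni x$ be the intersection of the edges in $I+x$, and write $|K|=k-\ell$, where $1\le\ell<k$.
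Call such an edge $e$ \emph{ready} if $e\setminus K\subseteq A_x$.
If some edge is ready, then $K\setminus A_x$ is the only residual edge in $I+x$.
If two are ready, there is no deduction.

Condition on the label $\theta$ of $x$, and put $a=\theta^\ell$.
At least two edges are ready with probability at least $a^2$.
At least one is ready with probability at least $a+(1-a)a$.
To see this, inspect $e\setminus K$ for one edge $e$ until a ball outside $A_x$ is found.
That ball is not in $K$, so another edge avoids it, and this edge is ready with conditional probability at least $a$.

Readiness is independent of $K\setminus A_x$.
Given $|K\setminus A_x|=j+1$, and writing $b=b_{j+1}$, the mean credit is therefore at least
\[ (2a-a^2)\Big(h(b)-\frac{tb}4\Big)+a^2\,\frac{tb}4=a\,h(b)+a(1-a)\Big(h(b)-\frac{tb}2\Big). \]
By \eqref{eq:h}, the last bracket is nonnegative, and it is at least $t/2$ when $j=0$.
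Now average over $j\sim\operatorname{Binom}(k-\ell-1,1-\theta)$ and over $\theta$.
The mean credit is at least
\[ \frac1k\sum_{j=0}^{k-1}\frac{\binom{k-\ell-1}j}{\binom{k-1}j}\,h(b_{j+1})+\frac{t\ell}{2k(k+\ell)} . \]
The ratio of binomials is at least $1-j\ell/(k-1)$, and $h(b_{j+1})\le\lambda t^j$.
So the mean credit is at least
\[ C-\frac{\lambda\ell}{k(k-1)}\cdot\frac t{(1-t)^2}+\frac{t\ell}{4k^2}\ \ge\ C+\frac{t\ell}{k^2}\Big(\frac14-\frac{3t}{2(1-t)^3}\Big)\ \ge\ C+\frac t{7k^2}. \]
Multiply by $kb_kM_2$ and use $tb_k/(7k)\ge\pi(1-t)/(7k)\ge\pi^2$.
\end{proof}

\subsection{The gain from overlaps}
If more than $\nu$ edges are free, some of them overlap.
To exploit this without double counting, we select one neighbor for each edge.

\begin{definition}
Let $I$ be an independent set and $e$ an edge.
An edge $f\ne e$ is a \emph{candidate} for $e$ if it meets $e$ and $I\cup(f\setminus e)$ is independent.
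The \emph{rival} of $e$ is the candidate that minimizes $|f\setminus(I\cup e)|$, with ties broken by a fixed ordering of $H$.
A free edge is \emph{contested} if it has a rival, and \emph{quiet} otherwise.
\end{definition}

We use two properties.
\begin{itemize}
\item[(a)] The edge $e$ fails to be free exactly when it has a rival $f$ with $f\setminus e\subseteq I$.
Indeed, the other edges in $I\cup e$ are precisely the candidates with $|f\setminus(I\cup e)|=0$.
\item[(b)] If $f$ is the rival, then adding balls of $f\setminus e$ to $I$ keeps $I$ independent and keeps $f$ the rival.
Indeed, $f$ stays a candidate and no new candidate appears.
Each added ball lowers $|f\setminus(I\cup e)|$ by one, and lowers the same count for any other edge by at most one.
\end{itemize}

\begin{lemma}\label{lem:count}
$\displaystyle M_1-\nu\le(1+2\lambda)\sum_{e\in H}\Pr[e\text{ is contested}]$.
\end{lemma}
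\begin{proof}
At most $\nu$ quiet edges meet no other quiet edge.
So it suffices to show, for each $e$,
\[ \Pr[e\text{ is quiet and meets another quiet edge}]\le2\lambda\Pr[e\text{ is contested}]. \]
Suppose $e$ and $f$ are distinct quiet edges for $I$ that meet.
Then $I\cup(f\setminus e)$ contains an edge, which must be $f$ because $f$ is free.
So $e\cap f\subseteq I$.
Choose $x\in e\cap f$ and map $I$ to $I_0=I\setminus\{x\}$.
For $I_0$, the edge $e$ is free and $f$ is a candidate, so $e$ is contested.
The probability of $I$ is $\lambda$ times that of $I_0$.

It remains to show that $I_0$ has at most two preimages.
Let $I_0+x'$ be a second one, where $x'\in e\setminus I$.
As $e$ is quiet for this set, $(I_0+x')\cup(f\setminus e)$ contains an edge $g$.
This edge avoids $x$, so $g\ne e,f$.
It meets $f$, since otherwise it would lie in $I\cup e$.
As $f$ is quiet for $I$, the set $I\cup(g\setminus f)\subseteq I+x'$ contains an edge.
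That edge must be $e$, because $e$ is free.
Hence $e\setminus I_0=\{x,x'\}$, which leaves no room for a third preimage.
\end{proof}

\begin{lemma}\label{lem:gain}
For every edge $e$, we have $T_e\ge\frac16(1-t)^2\,t^{2k-2}\Pr[e\text{ is contested}]$.
\end{lemma}
\begin{proof}
We first fix the order of the balls.
For $x\in e$, write $A=A_x$ and $r=|e\cap A|$.
For a set $\omega$ with $e\cap A\subseteq\omega\subseteq A$, let
\begin{align*}
R(x,\omega)&=\Pr[I\cap A=\omega,\ x\text{ is blocked},\ e\text{ is free}],\\
N(x,\omega)&=\Pr[I\cap A=\omega,\ x\text{ is blocked},\ e\text{ is not free}].
\end{align*}
Then $T_e$ is the average over orders of $\sum_{x,\omega}b_{k-r}\min\{R(x,\omega),N(x,\omega)\}$.
We bound $R$ and $N$ with the following property of product measures.
If every set in a family is overwritten by a fixed pattern on fixed coordinates, the new family has measure at least that of the old family times the probability of the pattern.

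Group the independent sets for which $e$ has a rival into classes, according to the rival $f$ and the set $I\setminus W$, where $W=f\setminus e$.
By (b), each class $\mathcal C$ has a top element $I^+=I\cup W$.
By (a), $e$ is not free for $I^+$ and is contested for all other members.
Add the balls of $e$ to $I^+$ in order, and let $x$ be the first ball that creates an edge.
This happens no later than the last ball of $e\cap f$.
Assign $\mathcal C$ to the pair $(x,\omega)$, where $\omega=(I^+\cup e)\cap A$.
Let $\mathcal C'$ consist of the members of $\mathcal C$ with $W\not\subseteq I\cup A$.

Fix $(x,\omega)$, and let sums run over the classes assigned to it.
The tops are distinct, and each has probability at least $t^{|W|}\Pr[\mathcal C]$.
Adding $e\cap A$ to a top gives a set counted by $N$.
Thus
\[ N(x,\omega)\ge t^r\sum_{\mathcal C}t^{|W|}\Pr[\mathcal C']. \]
Next, adding $W\cap A$ to the members of $\mathcal C'$ gives members of $\mathcal C$ for which $e$ is free.
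These families are disjoint for different classes.
Resetting $I\cap e$ to $e\setminus\{x\}$ then gives sets counted by $R$.
Thus
\[ R(x,\omega)\ge t^{k-1}(1-t)\sum_{\mathcal C}t^{|W\cap A|}\Pr[\mathcal C']. \]
Put $\sigma=|e\cap f|=k-|W|$.
Since $b_{k-r}\ge t^{k-r-1}(1-t)$, the two bounds give
\[ T_e\ge(1-t)^2t^{2k-2}\,\E\big[\Ind{e\text{ is contested}}\,\Ind{W\not\subseteq I\cup A}\,G\big],
\qquad G=t^{-\min\{\sigma-1,\ r-|W\cap A|\}}, \]
where $W$, $\sigma$, $x$, $A$ and $r$ are those of the class of $I$.

Now fix a set $I$ for which $e$ is contested, and a ball $w\in W\setminus I$.
It suffices to show that $\Ind{w\notin A}\,G$ has mean at least $1/6$ over the order.
Condition on the relative order within $e$, which determines $x$ and $r$.
The label $\theta$ of $x$ is the $(r+1)$th smallest of $k$ uniform labels, so $w\notin A$ with probability $z=(k-r)/(k+1)$.
Both $\Ind{w\notin A}$ and $G$ are nonincreasing in $\theta$ and nondecreasing in the labels on $W$.
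By Harris's inequality \cite{Harris}, the mean of their product is at least $z\,\E G$.

To bound $\E G$, pad $W$ to a set $W^+$ of size $k-1$ with $\sigma-1$ dummy balls that have independent uniform labels.
Then $|W^+\cap A|\le r$ with probability at least $1/2$, since with one more dummy the probability would be exactly $1/2$ by symmetry.
On this event, enlarge $W^+\cap A$ at random to a uniform $r$-subset of $W^+$.
If that subset contains $d$ dummies, then $d\le\min\{\sigma-1,\ r-|W\cap A|\}$, so $G\ge t^{-d}$.
By Jensen's inequality, $\E G\ge\frac12t^{-(\sigma-1)r/(k-1)}$.

It remains to show that $Y=z\,t^{-(\sigma-1)r/(k-1)}$ has mean at least $1/3$ over the order within $e$.
Let the last ball of $e\cap f$ be the $j$th from the end of $e$, so that $z\ge j/(k+1)$.
If $\sigma=1$, then $\E Y\ge1/2$.
If $\sigma\ge2$, a union bound over $e\cap f$ gives
\[ \Pr\big[z<\tfrac12\,4^{1-\sigma}\big]\le\sigma\cdot\frac{k+1}{2k}\cdot4^{1-\sigma}\le\frac13 . \]
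Outside this event $Y\ge1/2$.
Indeed, either $r\le(k-1)/2$ and then $z\ge1/2$, or the power of $t$ in $Y$ is at least $4^{\sigma-1}$.
So $\E Y\ge1/3$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:one}]
By Lemmas \ref{lem:count} and \ref{lem:gain},
\[ \frac t4\sum_eT_e\ge\frac{(1-t)^2}{24\,t\,(1+2\lambda)}\;\pi^2\max\{M_1-\nu,0\}. \]
The fraction decreases in $t$ and exceeds $0.68$ at $t=1/20$.
With Lemmas \ref{lem:split} and \ref{lem:credit}, this proves \eqref{eq:goal}.
Subtracting $\nu s$ gives, for either sign of $M_1-\nu$,
\[ \tilde F(t)\ge\big(s+\tfrac23\pi^2\big)(M_1+M_2-\nu). \]
Since $\pi\le20^{-3}$,
\[ \big(s+\tfrac23\pi^2\big)\frac{1-\pi}\pi\ge\big(1+\tfrac76\pi\big)(1-\pi)\ge\frac1{1-\pi/7}. \]
Now \eqref{eq:deriv} and $\tilde F\ge0$ yield $t\tilde F'(t)\le k(1-t^k/7)\tilde F(t)$.
This says that $\tilde F(t)\,t^{-k}\exp(t^k/7)$ has nonpositive derivative.
\end{proof}

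\section{Proofs of Corollaries}\label{sec:cors}
\begin{proof}[Proof of Corollary \ref{cor:wait}]
Apply Theorem \ref{thm:main} to the edges of $H$ contained in $\{1,\dots,m\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cover}]
By Theorem \ref{thm:main}, it is enough to prove $Z_H(t)\le(1-t^k)^\tau$.
We use a standard branching argument, by induction on the number of balls, for hypergraphs with edges of size at most $k$.
The claim is trivial if there is no edge or if some edge is empty.
Otherwise, inspect the balls of one edge until one is found outside $V_t$.
Independence requires finding such a ball, which has probability at most $1-t^k$.
Delete the edges through that ball, and remove the other inspected balls from the remaining edges.
At least $\tau-1$ balls are needed to meet all the resulting edges, so the induction hypothesis finishes the proof.
\end{proof}

\section{Generalizations}
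The two extensions of \eqref{eq:SW} given in \cite{SW} also apply to the inequality of Theorem \ref{thm:main}.

\paragraph{(1) Collisions in selected bins.}
The proofs in Sections \ref{sec:graphs} and \ref{sec:hyper} use only $\sum_ip_i\le1$.
So if collisions count only in a chosen set of bins, the inequality holds with the $k$-norm of the corresponding subvector of $p$.
For $k\ge3$, only that norm needs to be at most $1/20$.

\paragraph{(2) Countably many bins.}
Let $p$ have infinite support, with $k=2$ or $\|p\|_k\le1/20$.
Apply (1) to the first $n$ bins to get $P_H(p)\le Z_H(\|(p_1,\dots,p_n)\|_k)$.
Since $Z_H$ is a polynomial, letting $n\to\infty$ gives $P_H(p)\le Z_H(\|p\|_k)$.

\begin{thebibliography}{99}
\bibitem{Amano} K.~Amano. Tight bounds on the average sensitivity of $k$-CNF. \emph{Theory of Computing} 7 (2011), 45--48.
\bibitem{BDM} B.~B.~Bhattacharya, P.~Diaconis and S.~Mukherjee. Universal limit theorems in graph coloring problems with connections to extremal combinatorics. \emph{Ann. Appl. Probab.} 27 (2017).
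\bibitem{DR} D.~Dubhashi and D.~Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13 (1998), 99--124.
\bibitem{Fadnavis} S.~Fadnavis. A generalization of the birthday problem. arXiv:1105.0698.
\bibitem{Harris} T.~E.~Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56 (1960), 13--20.
\bibitem{Holst} L.~Holst. The general birthday problem. \emph{Random Structures Algorithms} 6 (1995), 201--208.
\bibitem{PPZ} R.~Paturi, P.~Pudl\'ak and F.~Zane. Satisfiability coding lemma. \emph{Proc. FOCS}, 1997.
\bibitem{Rad} J.~Radhakrishnan. An entropy proof of Bregman's theorem. \emph{J. Combin. Theory Ser. A} 77 (1997), 161--164.
\bibitem{SSSZ} A.~Sah, M.~Sawhney, D.~Stoner and Y.~Zhao. A reverse Sidorenko inequality. \emph{Invent. Math.} 221 (2020).
\bibitem{ST} D.~Scheder and L.-Y.~Tan. On the average sensitivity and density of $k$-CNF formulas. \emph{Proc. APPROX/RANDOM}, 2013.
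\bibitem{SW} E.~Schulte-Geers and B.~Waggoner. Balls and bins -- simple concentration bounds. arXiv:2205.14494.
\bibitem{Wiener} M.~J.~Wiener. Bounds on birthday attack times. IACR Cryptology ePrint Archive, 2005.
\end{thebibliography}

\end{document}
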